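# Cross-Validated Ridge Combinations Versus All Rotation-Equivariant Learners under Non-Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized cross-validation (GCV) asymptotically finds the best ridge penalty when the number of features $p$ is proportional to the sample size $n$. We ask whether it can compete with every rotation-equivariant learner, including nonlinear and computationally unbounded learners tailored to the true distribution. We consider a linear model with Gaussian noise, a dense deterministic signal, and independent symmetric sub-Gaussian features that each contain a Gaussian component. When $p/n$ exceeds an explicit constant, we prove that a GCV-weighted combination of ridge fits is asymptotically optimal in this class. The optimal risk is an explicit harmonic mean that depends on the features only through their variances, and GCV estimates it consistently. We also prove that this universality breaks down. For i.i.d. features from any symmetric sub-Gaussian law other than the Gaussian, and $p/n$ small enough, there are a signal and a noise level at which an equivariant learner has an arbitrarily small fraction of the excess risk of the ridge combination.

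## 1 INTRODUCTION

A tuning guarantee is only as strong as the oracle it is compared with. Patil et al. (2021) proved that GCV and leave-one-out cross-validation (LOOCV) match the oracle ridge penalty under proportional asymptotics, for deterministic signals and non-Gaussian features. This leaves open how much is lost by using ridge regression at all.

For a deterministic signal, the comparison class needs some restriction, since otherwise it contains the true regression function. A natural restriction is *rotation equivariance*: the learner has no preferred coordinate system. Principal component regression, partial least squares, and kernel methods with radial or inner-product kernels are equivariant. So are fully connected networks trained by gradient descent from a Gaussian initialization (Ng, 2004; Li et al., 2021).

An equivariant learner sees the features only through their Gram matrix. The spectrum of this matrix is insensitive to the feature distribution, which suggests that the best equivariant risk is insensitive to it as well. But a general learner can use much more than the spectrum. With non-Gaussian features, it can try to factorize the Gram matrix, recover the hidden coordinates, and exploit the structure of the signal in them. We show that each of these two expectations is correct in some range of aspect ratios. Our contributions are as follows.

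**1. Optimality.** Suppose the noise is Gaussian, the signal has entries $O(p^{-1/2})$, and the features are independent. Suppose each feature is an $N(0,\tau^2)$ variable plus an independent symmetric variable with sub-Gaussian variance proxy $\omega\tau^2$. If $p/n\to\gamma>1+\omega^2$, then a GCV-weighted combination of ridge fits asymptotically matches the best equivariant learner. For i.i.d. features, ordinary GCV-tuned ridge regression already does so.

**2. The optimal risk.** Under the same conditions, we compute the limiting optimal risk and show that the minimized GCV criterion estimates it.

**3. Conditional normality.** The reason for optimality is that, given the entire Gram matrix, the response vector is Gaussian up to $o(n)$ in relative entropy.

**4. Breakdown.** For every symmetric sub-Gaussian law other than the Gaussian, optimality fails for i.i.d. features when $\gamma$ is small, for a suitable signal and noise level.

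## 2 RELATED WORK

**Ridge Tuning and Spectral Filters.** Hastie et al. (2022) and Patil et al. (2021) established optimal tuning within the ridge family. More recent work enlarges the comparison class to spectral filters of the sample covariance. Lecoiu et al. (2026) approach the best filter by self-distillation, and Lu et al. (2026) attain it by a data-driven Krylov method. Our upper bound is of the same kind, and combining ridge fits by cross-validation goes back to Breiman (1996).

**Lower Bounds for Equivariant Learners.** Ng (2004), Li et al. (2021) and Warmuth et al. (2024) show that equivariance is costly on particular targets. Ayme and Loureiro (2025) give lower bounds for rules that are linear in the responses. Closest to our question is Dicker (2016), who shows that ridge regression is asymptotically optimal among equivariant estimators for isotropic Gaussian features. That argument relies on the rotation invariance of the feature law, which we do not have.

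**Non-Gaussian Gram Matrices.** Bubeck and Ganguly (2018) prove an entropic central limit theorem for Gram matrices when $p$ exceeds $n^3$ by logarithmic factors. In the proportional regime, Semerjian (2024) and Barbier et al. (2024) argue that optimal matrix denoising can be insensitive to the law of the factors. The latter also predict a transition to a phase in which factorization is possible. Our results are a rigorous counterpart of this picture for regression. The breakdown uses independent component analysis, which is statistically possible with $n$ of order $p$ (Auddy and Yuan, 2023).

**This Work.** The main new result is the lower bound for non-Gaussian features. It rests on two arguments.

*Hiding one feature at a time.* We make the features Gaussian one by one, following Lindeberg's method (Chatterjee, 2006). After a random rotation, a single feature is a weak rank-one spike in the Gaussian part of the others. A second-moment calculation, of the type used for spiked matrices by Perry et al. (2018) and El Alaoui and Jordan (2018), shows that only its variance matters.

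*Many copies of the response.* The replacement controls entropies up to $o(n^2)$, whereas prediction depends on entropies of order $n$. We close this gap by attaching order $n$ copies of the response to the same design.

## 3 PROBLEM SETUP

The training data are i.i.d. pairs $(x_i,y_i)\in\mathbb R^p\times\mathbb R$, $1\le i\le n$, collected in $X\in\mathbb R^{n\times p}$ and $y\in\mathbb R^n$. An independent test pair is denoted $(x_0,y_0)$.

**Equivariant Learners.** A learner is a measurable, possibly randomized, prediction $f(X,y,x_0)$. It is *equivariant* if $f(XO,y,O^Tx_0)$ and $f(X,y,x_0)$ have the same distribution for every input and every orthogonal $O$. Define
$$R(f)=\mathbb E\big(y_0-f(X,y,x_0)\big)^2,\qquad R_n^\star=\inf_{f\text{ equivariant}}R(f).$$
The infimum is taken separately for each data distribution. The competitor may therefore know everything about that distribution except its orientation.

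**Ridge Combinations and GCV.** Let $\widehat\Sigma=X^TX/n$, and let
$$\widehat\beta_\lambda=(\widehat\Sigma+\lambda I)^{-1}X^Ty/n,\qquad L_\lambda=X(\widehat\Sigma+\lambda I)^{-1}X^T/n.$$
Put $k=\lceil\log n\rceil$ and $\lambda_a=1+1/a$ for $1\le a\le k$. For $w\in\mathbb R^k$, define
$$\mathrm{gcv}(w)=\frac1n\bigg\|\sum_{a=1}^k w_a\frac{y-X\widehat\beta_{\lambda_a}}{1-\operatorname{tr}[L_{\lambda_a}]/n}\bigg\|^2 .$$
Let $\widehat w$ minimize $\mathrm{gcv}(w)+\|w\|^2/k$ subject to $\sum_aw_a=1$. Negative weights are allowed. Our predictor is
$$\widehat f(X,y,x_0)=\sum_{a=1}^k\widehat w_a\,x_0^T\widehat\beta_{\lambda_a}.$$
It is equivariant and uses no knowledge of the distribution.

**Goal of This Paper.** We want to determine when $R(\widehat f)-R_n^\star\to0$.

## 4 MAIN RESULTS

### 4.1 Assumptions

The signal and the feature laws may change with $n$. The constants $\sigma,\tau>0$ and $\omega,r_{\max},b_{\max}<\infty$ do not.

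**Assumption 1** (Response)**.** $y_i=x_i^T\beta+\varepsilon_i$, where $\beta$ is deterministic and $\varepsilon_i\sim N(0,\sigma^2)$ is independent of $x_i$.

**Assumption 2** (Features)**.** The coordinates of $x_i$ are independent. Coordinate $j$ has variance $r_j\le r_{\max}$ and is distributed as $\tau g+\xi_j$, where $g\sim N(0,1)$, and $\xi_j$ is symmetric about zero and independent of $g$. Each $\xi_j$ is either Gaussian or satisfies $\mathbb Ee^{t\xi_j}\le e^{\omega\tau^2t^2/2}$ for all real $t$.

**Assumption 3** (Dense signal)**.** $\max_jp\beta_j^2\le b_{\max}$.

**Assumption 4** (Aspect ratio)**.** $p/n\to\gamma\in(1+\omega^2,\infty)$.

For example, features drawn from the equal mixture of $N(-1,1)$ and $N(1,1)$ are covered for all $\gamma>2$. By equivariance, the assumptions need only hold in some orthonormal basis, which can be unknown.

### 4.2 GCV Versus the Best Equivariant Learner

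To describe the limiting risk, suppose that the empirical law of the pairs $(r_j,p\beta_j^2)$ converges to a law $\pi$. For $z$ in the upper half-plane, let $m=m(z)$ be the unique solution in the upper half-plane of
$$1+zm=\gamma\int\frac{rm}{1+rm}\,d\pi(r,b).\tag{1}$$
It is the Stieltjes transform of a probability measure $\rho$, and it extends continuously to $\mathbb R\setminus\{0\}$. For $\gamma>1$, the measure $\rho$ has a density (Silverstein and Choi, 1995). Where this density is positive, set
$$s_0(x)=\int\frac{rb}{|1+rm(x)|^2}\,d\pi(r,b),\qquad s=\sigma^2+s_0,\qquad H=\Big(\int\frac{d\rho}{s}\Big)^{-1}.\tag{2}$$

**Theorem 4.1** (GCV attains the best equivariant risk)**.** *Under Assumptions 1 to 4,*
$$R(\widehat f)-R_n^\star\to0\qquad\text{and}\qquad\mathbb E\,|\mathrm{gcv}(\widehat w)-R_n^\star|\to0 .$$
*If also the empirical law of $(r_j,p\beta_j^2)$ converges to $\pi$, then $R_n^\star\to H$.*

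The function $s$ is the energy of the response along the eigenvectors of the Gram matrix. Its formula is of the type found by Ledoit and Péché (2011). The harmonic mean parallels Kolmogorov's (1941) formula for interpolating a stationary sequence.

**Corollary 4.2** (A single penalty suffices for i.i.d. features)**.** *Under Assumptions 1 to 4, suppose that all features have the same fixed law and $\|\beta\|^2\to\bar b>0$. Let $I\subset(0,\infty)$ be a compact interval containing $\gamma\sigma^2/\bar b$. Then ridge regression tuned over $I$ by GCV or LOOCV has risk $R_n^\star+o(1)$.*

From now on, let $N=n+1$. Let $X_+\in\mathbb R^{N\times p}$ and $y_+\in\mathbb R^N$ include the test pair, and let $K=X_+X_+^T/n$.

**Theorem 4.3** (Conditional normality)**.** *Under Assumptions 1 to 4, with $S=\mathbb E[y_+y_+^T\mid K]$,*
$$\mathbb E\,\mathrm{KL}\big(\mathcal L(y_+\mid K)\,\big\|\,N(0,S)\big)=o(n).$$

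### 4.3 Breakdown of Optimality

**Theorem 4.4** (Failure at small aspect ratios)**.** *Let the features be i.i.d. from a symmetric, sub-Gaussian, non-Gaussian law $\mu$ with variance one. For every $\alpha>0$, there are $\gamma_0>0$ and unit vectors $\beta$ satisfying Assumption 3 with the following property. If $p/n\to\gamma\in(0,\gamma_0)$ and Assumption 1 holds with $\sigma^2=1/\gamma$, then*
$$\limsup_n R_n^\star\le\sigma^2+\alpha,\qquad\liminf_n R(\widehat f)\ge\sigma^2+\tfrac12 .$$

Thus, for each non-Gaussian $\mu$ allowed by Assumption 2, there are a signal and a noise level for which $\widehat f$ is optimal at all large aspect ratios and suboptimal at a smaller one.

**Role of Symmetry.** Take i.i.d. features distributed as $z$, with mean zero, variance one and $\mathbb Ez^3=\kappa\ne0$, and let $\beta=p^{-1/2}(1,\dots,1)^T$. The best multiple of the equivariant prediction $\|x_0\|^2-p$ has excess risk $1-\kappa^2/\operatorname{Var}(z^2)$. Any coefficient vector in the row space of $X$ has asymptotic excess risk at least $1-1/\gamma$, the bias of minimum-norm least squares (Hastie et al., 2022). Without symmetry, optimality can therefore fail for all large $\gamma$.

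**Role of the Gaussian Component.** Suppose feature $j$ takes the values $\pm\sqrt{r_j}$, where the $r_j$ are rationally independent. Then $K$ determines $X_+$ up to the signs of its columns, at every aspect ratio.

## 5 PROOF OUTLINES

We state six lemmas and deduce the results of Section 4.2 from them. The supplement proves the lemmas and Theorem 4.4.

Every subsequence has a further subsequence along which $\pi$ exists, so we assume that it exists. The constant $C$ depends only on the constants in the assumptions. We use standard sub-Gaussian estimates (Vershynin, 2018). In particular, $\|K\|$ has bounded moments of every order, and $\mathbb P(\|K\|>C)\le2e^{-n}$.

### 5.1 GCV Versus the Harmonic Mean

Let $\rho_n$ be the empirical spectral law of $K$. Define the measure $\nu_n$ by
$$\int g\,d\nu_n=\frac1N\operatorname{tr}\big[g(K)X_+\operatorname{diag}(\beta_j^2)X_+^T\big].$$

**Lemma 5.1** (Spectral limits)**.** *Under Assumptions 1 to 4, $\rho_n\to\rho$ and $\nu_n\to s_0\rho$ weakly in probability. The measure $\rho$ has compact support, and $s_0$ is bounded $\rho$-almost everywhere. For bounded continuous $g$, we have $\mathbb E[y_+^Tg(K)y_+]/N\to\int gs\,d\rho$.*

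Let $\mathrm{res}_\lambda=y_0-x_0^T\widehat\beta_\lambda$, $G_\lambda=(K+\lambda I)^{-1}$ and $\bar m_\lambda=\mathbb E\operatorname{tr}[G_\lambda]/N$. Put $\mathcal C_{ab}=\mathbb E[\mathrm{res}_{\lambda_a}\mathrm{res}_{\lambda_b}]$. Let $\bar w$ be the deterministic minimizer of $w^T\mathcal Cw+\|w\|^2/k$ subject to $\sum_aw_a=1$.

**Lemma 5.2** (GCV selects deterministic weights)**.** *Suppose Assumption 1 holds with $\|\beta\|$ bounded, the features are independent, centered and uniformly sub-Gaussian, and $p/n\to\gamma\in(0,\infty)$. Then*
$$R(\widehat f)-\bar w^T\mathcal C\bar w\to0,\qquad\mathbb E|\mathrm{gcv}(\widehat w)-\bar w^T\mathcal C\bar w|\to0.$$
*Moreover, for fixed $\lambda,\lambda'>0$,*
$$\mathbb E[\mathrm{res}_\lambda\mathrm{res}_{\lambda'}]=\frac{\mathbb E[y_+^TG_\lambda G_{\lambda'}y_+]}{N\bar m_\lambda\bar m_{\lambda'}}+o(1).\tag{3}$$

Take a finite sum $g(x)=\sum_ac_a/(x+\lambda_a)$ with $\int g\,d\rho=1$, and put $w_a=c_a\int(x+\lambda_a)^{-1}d\rho$. These weights sum to one. The two lemmas give $w^T\mathcal Cw\to\int g^2s\,d\rho$.

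The functions $(x+\lambda_a)^{-1}$ span a dense subspace of $L^2(\rho)$. Indeed, if $u$ is orthogonal to all of them, the Stieltjes transform of $u\rho$ has zeros accumulating at $-1$, so $u=0$. Letting $g\to H/s$ yields
$$\limsup_n\bar w^T\mathcal C\bar w\le H.\tag{4}$$

### 5.2 The Harmonic Mean Versus All Equivariant Learners

**Reduction to Entropy.** Write $h$ for differential entropy. With $Z\sim N(0,I_N)$ independent of $X_+$, let
$$h_n(v)=\frac1Nh(X_+\beta+\sqrt vZ\mid K),\qquad v>0.$$

**Lemma 5.3** (Information bound)**.** *The function $h_n$ is concave and differentiable, and $R_n^\star\ge1/(2h_n'(\sigma^2))$.*

The next lemma is a form of the Wasserstein continuity of smoothed entropy (Polyanskiy and Wu, 2016).

**Lemma 5.4** (Continuity of entropy)**.** *Let $U,U'\in\mathbb R^D$ be square integrable, with $\Delta^2=\mathbb E\|U-U'\|^2$. Let $Z\sim N(0,I_D)$ be independent of $(U,U',W)$. Then, for $t>0$,*
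$$|h(U+tZ\mid W)-h(U'+tZ\mid W)|\le\frac{\sqrt D\,\Delta}t+\frac{\Delta^2}{2t^2}.$$

**Copies of the Response.** Fix $0<\theta<\min(1,\sigma,\tau)/2$, and put
$$\tau_1^2=\tau^2-\theta^2,\qquad\sigma_1^2=\sigma^2-\theta^2,\qquad\omega_1=\omega\tau^2/\tau_1^2.$$
Take $\theta$ small enough that $\gamma>1+\omega_1^2$. Write
$$X_+=X^\circ+\theta G^\circ,\qquad X^\circ=M+\tau_1G,$$
where column $j$ of $M$ contains copies of $\xi_j$.

Fix $\eta>0$ and let $q=\lceil\eta N\rceil$. Let $B\in\mathbb R^{p\times q}$ have entries $B_{jl}=\pm\beta_j$ with independent fair signs, and let $O$ be a Haar orthogonal $p\times p$ matrix. Define
$$Y^\circ=X^\circ B+\sigma_1E,\qquad Y=Y^\circ+\theta E^\circ,\qquad A=X_+O.$$
The matrices $G,G^\circ,E,E^\circ$ are standard Gaussian. They and $M,B,O$ are mutually independent.

A tilde denotes the *Gaussian twin*: the same construction with each $\xi_j$ replaced by a centered Gaussian of equal variance. Wasserstein distances $W_1,W_2$ use the Frobenius norm.

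**Lemma 5.5** (Replacement)**.** *For each such $\theta$ and all sufficiently small $\eta$,*
$$W_2\big((X^\circ O,Y^\circ),(\widetilde X^\circ O,\widetilde Y^\circ)\big)=o(N).$$

**Lemma 5.6** (Entropy of the twin)**.** *For $0<\eta\le\delta\le1$,*
$$\liminf_n\frac{h(\widetilde Y\mid\widetilde A)}{qN}\ge\frac12\int\log(2\pi e\,s)\,d\rho-C\Big(\theta+\frac{\delta^2}{\eta\theta^2}+\Big(\frac\eta\delta\Big)^{1/4}\Big).$$

**Proof of Theorem 4.3.** Changing the signs of matching columns of $X^\circ$ and $G^\circ$ preserves their law and leaves $K$ unchanged. Hence each column of $Y$, jointly with $K$, is distributed as $y'=X^\circ\beta+\sigma Z$. Lemma 5.4 and subadditivity of entropy give
$$h_n(\sigma^2)\ge\frac{h(y'\mid K)}N-C\theta\ge\frac{h(Y\mid K)}{qN}-C\theta.$$

The matrix $A$ determines $K$ and is independent of $Y$ given $K$. Thus
$$h(Y\mid K)=h(A,Y)-h(A).$$
The pair $(A,Y)$ equals $(X^\circ O,Y^\circ)$ plus independent Gaussian noise of variance $\theta^2$, in dimension $O(N^2)$. By Lemmas 5.4 and 5.5, both entropies on the right are within $o(N^2)=o(qN)$ of those of the twin.

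Apply Lemma 5.6 with $\delta=\eta^{2/3}$. Let $\eta\to0$ and then $\theta\to0$ to obtain
$$\liminf_nh_n(\sigma^2)\ge\frac12\int\log(2\pi e\,s)\,d\rho.$$

In the other direction, for bounded continuous $g\ge\sigma^2$,
$$h_n(\sigma^2)\le\frac{\mathbb E\log\det(2\pi eS)}{2N}\le\frac{\mathbb E\big[\log\det(2\pi g(K))+y_+^Tg(K)^{-1}y_+\big]}{2N}.$$
By Lemma 5.1, the last expression tends to $\frac12\int(\log(2\pi g)+s/g)\,d\rho$. Let $g\to s$ boundedly and $\rho$-almost everywhere. The first two expressions then have the same limit. Their difference is the expected relative entropy divided by $N$. ∎

**Proof of Theorem 4.1.** The preceding proof applies at every noise level, so
$$h_n(v)\to\frac12\int\log\big(2\pi e(s_0+v)\big)\,d\rho\qquad\text{for all }v>0.$$
Derivatives of concave functions converge wherever the limit is differentiable. Hence $2h_n'(\sigma^2)\to1/H$, and Lemma 5.3 gives $\liminf R_n^\star\ge H$. Since $\widehat f$ is equivariant, $R_n^\star\le R(\widehat f)$. Lemma 5.2 and (4) now give all three claims. ∎

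**Proof of Corollary 4.2.** Let $r$ be the common variance. Where $\operatorname{Im}m(x)>0$, equation (1) reads $x=-1/m+\gamma r/(1+rm)$. Its imaginary and real parts together give $x=\gamma r/|1+rm|^2$. Therefore $s(x)=\sigma^2+\bar bx/\gamma$, which is proportional to $x+\lambda^\star$ for $\lambda^\star=\gamma\sigma^2/\bar b$. By (3) and Lemma 5.1, the ridge risk at $\lambda^\star$ tends to $H$.

Theorem 4.1 and Corollary 4.3 of Patil et al. (2021) apply under our assumptions. They state that the conditional prediction error at the GCV or LOOCV minimizer over $I$, minus the smallest conditional error over $I$, tends to zero almost surely. These errors are bounded by a constant multiple of $1+\|y\|^2/n$, so the convergence also holds in expectation. Both tuned predictors are equivariant, which gives the matching lower bound. ∎

## 6 DISCUSSION

Under Assumptions 1 to 4, GCV supplies both an optimal equivariant predictor and an estimate of the error that no equivariant method can asymptotically improve on. Theorem 4.4 shows that this conclusion cannot follow from the universality of ridge risk formulas alone, since those formulas remain valid where it fails.

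Several questions remain open. We have not shown that there is a single critical aspect ratio, and we do not claim that $1+\omega^2$ is sharp. The learner in Theorem 4.4 searches over the orthogonal group, and we do not know whether an efficient learner can achieve the same gain. Our optimality theorem concerns expected risk, and it does not cover the full model of Patil et al. (2021). In particular, it excludes localized signals, non-Gaussian noise, and features $\Sigma^{1/2}z$ that are not independent in any orthonormal basis.

## SUPPLEMENT

### S.1 Proof of Lemma 5.1

Fix $z$ with $\operatorname{Im}z>0$, and let $m_n$ be the Stieltjes transform of $\rho_n$ at $z$. For column $c_j$ of $X_+$, put
$$Q_j=c_j^T(K-c_jc_j^T/n-zI)^{-1}c_j/n.$$
The Sherman–Morrison formula gives
$$1+zm_n=\frac1N\sum_j\frac{Q_j}{1+Q_j},\qquad\int\frac{d\nu_n(x)}{x-z}=\frac nN\sum_j\beta_j^2\frac{Q_j}{1+Q_j}.$$
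Also $|1+Q_j|^{-1}\le|z|/\operatorname{Im}z$.

Removing a column changes $m_n$ by $O(1/n)$, so $\operatorname{Var}(m_n)=O(1/n)$. Concentration of quadratic forms then gives $Q_j-r_j\mathbb Em_n\to0$ in $L^2$, uniformly in $j$. By the first identity, every limit point of $\mathbb Em_n$ solves (1). Hence $\rho_n\to\rho$. By the second, the Stieltjes transform of $\nu_n$ converges in probability to
$$\int\frac{brm}{1+rm}\,d\pi.\tag{5}$$

Both random measures are supported in $[0,C]$ with probability tending to one. Assumption 3 gives $\nu_n(dx)\le Cx\,\rho_n(dx)$. Thus $\nu_n$ converges to a measure with a bounded density relative to $\rho$. Taking imaginary parts in (5) on the real axis identifies this density as $s_0$.

Finally, averaging over sign changes of the columns gives
$$\frac1N\mathbb E[y_+^Tg(K)y_+]=\mathbb E\int g\,d(\nu_n+\sigma^2\rho_n).$$
The mass of $\nu_n$ is at most $C\|K\|$, which is uniformly integrable. ∎

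### S.2 Proof of Lemma 5.2

Write $U\approx U'$ if, for every finite $\ell$, there is $c>0$ with $\|U-U'\|_{L^\ell}=O(n^{-c})$. All bounds are uniform over penalties in a compact subset of $(0,\infty)$. For variables with bounded moments of all orders, it suffices by interpolation to check $\ell=2$.

Let $G^-_\lambda=(XX^T/n+\lambda I)^{-1}$, and let $e_0$ be the coordinate vector of the test point. Block inversion gives
$$\mathrm{res}_\lambda=\frac{(G_\lambda y_+)_0}{(G_\lambda)_{00}},\qquad\binom0{G_\lambda^-y}=G_\lambda y_+-\mathrm{res}_\lambda G_\lambda e_0,\tag{6}$$
and
$$(G_\lambda)_{00}^{-1}=\lambda+\lambda x_0^T(\widehat\Sigma+\lambda I)^{-1}x_0/n.$$

Apply the Hanson–Wright inequality to the last quadratic form, and bounded differences to its mean given $X$. This gives $(G_\lambda)_{00}\approx\mathbb E(G_\lambda)_{00}$, which equals $\bar m_\lambda$ by exchangeability. Averaging the diagonal and using interlacing gives $\operatorname{tr}[G_\lambda^-]/n\approx\bar m_\lambda$. The reciprocals of these two random variables are at most $\|K\|+\lambda$. Also, $\mathrm{res}_\lambda$ has bounded moments, because $x_0$ is independent of $\widehat\beta_\lambda$ and $\|\widehat\beta_\lambda\|\le C\|y\|/\sqrt n$.

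Put $T=y_+^TG_\lambda G_{\lambda'}y_+$. The first identity in (6) and exchangeability give
$$\mathbb E[\mathrm{res}_\lambda\mathrm{res}_{\lambda'}]\approx\frac{\mathbb ET}{N\bar m_\lambda\bar m_{\lambda'}},$$
which proves (3). By the second identity, deleting observation $0$ decreases $T$ by
$$(\mathrm{res}_\lambda+\mathrm{res}_{\lambda'})(G_\lambda G_{\lambda'}y_+)_0-\mathrm{res}_\lambda\mathrm{res}_{\lambda'}(G_\lambda G_{\lambda'})_{00}.$$
The same formula holds for each observation with its own leave-one-out residuals. The largest squared residual has $L^2$ norm $O(\sqrt n)$, and $\|G_\lambda G_{\lambda'}y_+\|^2$ has $L^2$ norm $O(n)$. The Efron–Stein inequality therefore gives $\operatorname{Var}(T)=O(n^{3/2})$.

Now $\mathrm{gcv}(w)=w^T\widehat{\mathcal C}w$, and the preceding estimates show that
$$\widehat{\mathcal C}_{ab}=\frac{y^TG^-_{\lambda_a}G^-_{\lambda_b}y/n}{(\operatorname{tr}[G^-_{\lambda_a}]/n)(\operatorname{tr}[G^-_{\lambda_b}]/n)}\approx\mathcal C_{ab}.$$
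Comparison with $w=(1,0,\dots,0)$ gives $\|\bar w\|^2\le Ck$. Subtracting the two first-order optimality conditions gives
$$\|\widehat w-\bar w\|\le k\|\widehat{\mathcal C}-\mathcal C\|\,\|\bar w\|.$$
Since $k=O(\log n)$, we obtain $\sum_a\widehat w_a\mathrm{res}_{\lambda_a}\approx\sum_a\bar w_a\mathrm{res}_{\lambda_a}$ and $\mathrm{gcv}(\widehat w)\approx\bar w^T\mathcal C\bar w$. Both claims follow. ∎

### S.3 Proof of Lemma 5.3

Replacing $X_+$ by $X_+O$, with $O$ Haar, does not change the risk of an equivariant learner. Given $K$, the matrix $X_+O$ is independent of $y_+$. Therefore
$$R_n^\star\ge\mathbb E(y_0-\phi)^2,\qquad\phi=\mathbb E[y_0\mid K,y].$$

Let $\psi$ be the gradient of the conditional log density of $y_+$ given $K$. Integration by parts in $y_0$ gives $\mathbb E[(y_0-\phi)\psi_0]=-1$. By Cauchy–Schwarz and exchangeability,
$$\mathbb E(y_0-\phi)^2\ge\frac1{\mathbb E\psi_0^2}=\frac N{\mathbb E\|\psi\|^2}.$$
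De Bruijn's identity states that $2Nh_n'(\sigma^2)=\mathbb E\|\psi\|^2$. Fisher information decreases when independent noise is added, so $h_n$ is concave. ∎

### S.4 Proof of Lemma 5.4

Work conditionally on $W$. Let $f$ be the density of $V=U+tZ$, and let $V'=U'+tZ$. Expanding the Gaussian kernel shows that
$$v\mapsto t^2\log f(v)+\|v\|^2/2\ \text{ is convex, with gradient }\ \mathbb E[U\mid V=v].\tag{7}$$
In particular, $\nabla\log f(V)=-\mathbb E[Z\mid V]/t$ has second moment at most $D/t^2$. Nonnegativity of relative entropy and (7) give
$$h(V')\le-\mathbb E\log f(V')\le h(V)+\mathbb E\langle\nabla\log f(V),U-U'\rangle+\frac{\mathbb E\|U-U'\|^2}{2t^2}.$$
Average over $W$ and apply Cauchy–Schwarz. Then exchange $U$ and $U'$. ∎

### S.5 Proof of Lemma 5.5

Both pairs have norms with fourth moment $O(N^4)$. For the distance $\Delta$ in any coupling, Hölder's inequality gives $\mathbb E\Delta^2\le(\mathbb E\Delta)^{2/3}(\mathbb E\Delta^4)^{1/3}$. It thus suffices to prove the claim for $W_1$.

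By Kantorovich duality and averaging over $O$, we must show that
$$\mathbb E\varphi(X^\circ,Y^\circ)-\mathbb E\varphi(\widetilde X^\circ,\widetilde Y^\circ)=o(N),$$
uniformly over 1-Lipschitz functions $\varphi$ that are invariant under right orthogonal transformations of the first argument. We replace the non-Gaussian columns of $M$ one at a time. We show that each replacement costs $o(1)$, uniformly over the column and $\varphi$.

**Step 1: Reduction to a rank-one model.** Consider column $j$. Let $M_-$ be the current matrix $M$ with column $j$ set to zero, and let $B_-$ be $B$ with row $j$ set to zero. Condition on both.

Choose a subspace $\mathcal V\subset\mathbb R^p$ of dimension $d=p-N-q$ that contains the coordinate vector $e_j$ and is orthogonal to the rows of $M_-$ and the columns of $B_-$. Let $P$ be the projection onto $\mathcal V$, and condition also on $G(I-P)$. This fixes $X^\circ(I-P)$ and $X^\circ B_-$. What remains random is
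$$X^\circ P=\tau_1GP+(Me_j)e_j^T,\qquad Y^\circ-X^\circ B_-=(X^\circ e_j)(e_j^TB)+\sigma_1E.$$

In the first argument of $\varphi$, apply an independent Haar transformation of $\mathcal V$, and identify $\mathcal V$ with $\mathbb R^d$. The value of $\varphi$ then takes the form $\Phi(Z,T)$, where $\Phi$ is a $C$-Lipschitz function determined by the conditioning, and
$$Z=G'+vu^T,\qquad T=E+(Zu)b^T.$$
Here $G',E,v,u,b$ are independent, and:

- $G'$ is a standard Gaussian $N\times d$ matrix;
- $u$ is uniform on the unit sphere of $\mathbb R^d$;
- $b=(\tau_1/\sigma_1)B^Te_j$;
- $v=Me_j/\tau_1$ has i.i.d. centered entries with variance proxy $\omega_1$.

The replacement changes only the law of $v$. It preserves the variance of the entries, and $\omega_1$ remains a variance proxy.

**Step 2: Inner products of likelihoods.** Let $\mathbb E_0$ denote expectation when $(Z,T)$ is standard Gaussian. Given $(v,u,b)$, the density of $(Z,T)$ relative to that law is
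$$L=\exp\Big(v^TZu-\tfrac12\|v\|^2+(Zu)^TTb-\tfrac12\|Zu\|^2\|b\|^2\Big).$$
Let $L'$ correspond to an independent triple $(v',u',b')$, and put $c=u^Tu'$ and $t=b^Tb'$. Assumption 3 gives $|t|\le Cq/p$, which is at most $1/4$ for small $\eta$ and large $n$.

Integrating over $T$ gives
$$\mathbb E_0[LL']=\mathbb E_0\exp\Big(v^TZu+v'^TZu'+t(Zu)^T(Zu')-\tfrac12\|v\|^2-\tfrac12\|v'\|^2\Big).$$
The vectors $Z(u\pm u')/\sqrt2$ are independent, with covariances $(1\pm c)I$. The Gaussian integral therefore equals
$$\mathcal K=\big(1-2tc-t^2(1-c^2)\big)^{-N/2}\exp\Big(a_1v^Tv'+a_2(\|v\|^2+\|v'\|^2)\Big),$$
where
$$\kappa_\pm=\frac{1\pm c}{1\mp t(1\pm c)},\qquad a_1=\frac{\kappa_+-\kappa_-}2,\qquad a_2=\frac{\kappa_++\kappa_--2}4.$$
For $|c|\le1$ and $|t|\le1/4$, we have $|a_1-c|\le C|t|$ and
$$|a_2|+\big|\log\big(1-2tc-t^2(1-c^2)\big)\big|\le C(|tc|+t^2).$$

**Step 3: Uniform integrability.** Choose $\zeta\in(0,1)$ with $(1+\zeta)^4\omega_1^2+2\zeta<\gamma-1$. Let $\chi$ be the indicator that $\|v\|^2\le(1+\zeta)\omega_1N$, and define $\chi'$ likewise. By Bernstein's inequality, $\mathbb P(\chi=0)$ is exponentially small in $N$.

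Allow each of $v,v'$ to have either the original or the Gaussian law. When $\chi'=1$,
$$\mathbb E_ve^{(1+\zeta)a_1v^Tv'}\le e^{(1+\zeta)^3\omega_1^2Na_1^2/2}.$$
The bounds of Step 2 and Young's inequality then give
$$\mathbb E[\chi\chi'\mathcal K^{1+\zeta}]\le\mathbb E\exp\Big(\tfrac12\big((1+\zeta)^4\omega_1^2+\zeta\big)Nc^2+C_\zeta Nt^2\Big).\tag{8}$$

The variables $c$ and $t$ are independent and sub-Gaussian. The variance proxy of $c$ is $1/d$, and that of $t$ is at most $Cq/p^2\le C\eta/N$. A centered variable $\xi$ with variance proxy $\varsigma$ satisfies $\mathbb Ee^{a\xi^2/2}\le(1-a\varsigma)^{-1/2}$ for $0\le a<1/\varsigma$. Since $d/N\to\gamma-1-\eta$, the right side of (8) is bounded for large $n$ once $\eta<\zeta$ is sufficiently small.

**Step 4: A common limit.** Take any sequence of columns $j=j(n)$. Pass to a subsequence along which $p\beta_j^2$ and the variance of the entries of $v$ converge. The central limit theorem and the law of large numbers show that
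$$\Big(\sqrt Nc,\ \sqrt Nt,\ \frac{v^Tv'}{\sqrt N},\ \frac{\|v\|^2}N,\ \frac{\|v'\|^2}N\Big)$$
converges in law. The limit is the same for all four choices of laws for $(v,v')$. Taylor expansion gives
$$\log\mathcal K=(c+t)v^Tv'+\big(tc+t^2/2\big)\big(N+\|v\|^2+\|v'\|^2\big)+o_P(1).$$
By Step 3, the four expectations $\mathbb E[\chi\chi'\mathcal K]$ have the same limit.

Let $\bar L_1$ and $\bar L_2$ be the averages of $\chi L$ over $(v,u,b)$ under the two laws of $v$. Expanding the square gives
$$\mathbb E_0(\bar L_1-\bar L_2)^2\to0.$$
The sequence of columns was arbitrary, so this convergence is uniform in $j$.

**Step 5: Conclusion.** Subtract a constant so that $\mathbb E_0\Phi=0$. The Gaussian Poincaré inequality gives $\mathbb E_0\Phi^2\le C$. Under either law of $v$, the Lipschitz property gives $\mathbb E\Phi^2\le CN^2$. By Cauchy–Schwarz, the replacement costs at most
$$C\big(\mathbb E_0(\bar L_1-\bar L_2)^2\big)^{1/2}+CN\max\mathbb P(\chi=0)^{1/2}=o(1),$$
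where the maximum is over the two laws. Summing over at most $p$ columns proves the lemma. ∎

### S.6 Proof of Lemma 5.6

We work with the Gaussian twin and omit tildes. Lemma 5.1 applies to it with the same $\rho$ and $s_0$. We write $f$ for the joint, marginal and conditional densities of $(A,Y)$. They are smooth and positive, and
$$f(O_1aO_2,O_1y)=f(a,y)\qquad\text{for all orthogonal }O_1,O_2.\tag{9}$$

Since $\rho$ has compact support and no atoms, we can partition $[0,\infty)$ into at most $C/\delta$ intervals $I_l$ such that:

- $\rho(I_l)\le\delta$ for every $l$;
- $\sqrt x$ varies by at most $\delta$ on each bounded interval;
- the unbounded interval contains an eigenvalue of $K$ with probability at most $2e^{-n}$.

Let $P_l$ be the spectral projection of $K$ for $I_l$, and let $n_l$ be its rank. Given $A$, and independently of everything else, draw $\Omega$ from Haar measure on the orthogonal matrices that commute with every $P_l$.

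**Step 1: Rotating within spectral blocks adds little entropy.** Write a singular value decomposition $A=VDU^T$, with $D=\operatorname{diag}(d_1,\dots,d_N)$. Put
$$A_\Omega=\Omega VDV^T\Omega^TVU^T.$$
This matrix has the same Gram matrix as $\Omega A$. By (9), $f(\Omega^Ty\mid A)=f(y\mid A_\Omega)$ and $f(A_\Omega)=f(A)$.

The conditional density of $\Omega Y$ given $A$ is $\mathbb E_\Omega f(\Omega^Ty\mid A)$, which is invariant under block rotations of $y$. Jensen's inequality and Bayes' rule therefore give
$$h(\Omega Y\mid A)-h(Y\mid A)\le\mathbb E\log\frac{f(Y\mid A)}{f(Y\mid A_\Omega)}=\mathbb E\log\frac{f(A\mid Y)}{f(A_\Omega\mid Y)}.$$
Given $Y$, the matrix $A$ is $X^\circ O$ plus independent Gaussian noise of variance $\theta^2$. Also $\|A_\Omega\|_F=\|A\|_F$. By (7), the right side is at most
$$\theta^{-2}\mathbb E\langle F,A-A_\Omega\rangle,\qquad F=\mathbb E[X^\circ O\mid A].\tag{10}$$

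Let $F_i=(V^TFU)_{ii}$. Let $A'$ be obtained from $A$ by exchanging $d_i$ and $d_j$. Then $A'$ has the same norm and marginal density as $A$, so (7) gives
$$0\le\langle F,A-A'\rangle=(F_i-F_j)(d_i-d_j).$$
Thus the $F_i$ are ordered like the $d_i$. Writing $\operatorname{osc}_l$ for the range over block $l$, we obtain $\sum_l\operatorname{osc}_l(F_i)\le2\|F\|$.

Averaging $A_\Omega$ over $\Omega$ replaces each $d_i$ by its block mean $\bar d_i$. Hence
$$\begin{aligned}\mathbb E_\Omega\langle F,A-A_\Omega\rangle&=\sum_iF_i(d_i-\bar d_i)\\&\le\sum_ln_l\operatorname{osc}_l(F_i)\operatorname{osc}_l(d_i)\le2\|F\|\max_l\,n_l\operatorname{osc}_l(d_i).\end{aligned}$$
We have $\mathbb E\|F\|^2\le\mathbb E\|X^\circ\|^2\le CN$. By Lemma 5.1 and the choice of intervals, the last maximum has $L^2$ norm at most $(\delta^2+o(1))N^{3/2}$. Substituting in (10),
$$\frac{h(\Omega Y\mid A)-h(Y\mid A)}{qN}\le\frac{C\delta^2}{\eta\theta^2}+o(1).\tag{11}$$

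**Step 2: The rotated responses are nearly Gaussian.** Let $s_l$ be the $\rho$-average of $s_0$ on $I_l$, with $s_l=0$ if $\rho(I_l)=0$. Put $\Gamma=\sum_l\sqrt{s_l}P_l\Gamma_0$, where $\Gamma_0$ is an independent standard Gaussian $N\times q$ matrix. Define
$$S_l=B^TX_+^TP_lX_+B,\qquad S_l'=\Gamma^TP_l\Gamma.$$

Given $X_+$, the entries of $S_l$ are quadratic or bilinear forms in independent signs, with matrix
$$J_l=\operatorname{diag}(\beta)X_+^TP_lX_+\operatorname{diag}(\beta).$$
This matrix has trace $N\nu_n(I_l)$, rank at most $n_l$, and norm at most $C\|K\|$. So $S_l$ has conditional mean $N\nu_n(I_l)I_q$, and each entry has conditional variance at most $2\|J_l\|_F^2\le C\|K\|^2n_l$. Similarly, $S_l'$ has conditional mean $n_ls_lI_q$ and entrywise variance at most $Cn_l$.

Lemma 5.1 gives $\mathbb E|N\nu_n(I_l)-n_ls_l|=o(N)$. Therefore, for large $n$,
$$\mathbb E\|S_l-S_l'\|_F\le Cq\sqrt{\delta N}+o(N\sqrt q).\tag{12}$$

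Consider matrices $W,W'$ of the same size with $q$ columns, and let $S=W^TW$ and $S'=W'^TW'$. The orthogonal Procrustes formula and the inequality of Powers and Størmer (1970) give, with $\|\cdot\|_*$ the nuclear norm,
$$\begin{aligned}\min_{O_1\text{ orthogonal}}\|W-O_1W'\|_F^2&=\operatorname{tr}S+\operatorname{tr}S'-2\|S^{1/2}S'^{1/2}\|_*\\&\le\|S^{1/2}-S'^{1/2}\|_F^2\le\|S-S'\|_*\le\sqrt q\,\|S-S'\|_F.\end{aligned}$$
Apply this in each block and sum (12) over at most $C/\delta$ blocks. We obtain an orthogonal $\Omega_0$, a function of $(X_+,B,\Gamma)$ that commutes with every $P_l$, such that
$$\mathbb E\|X_+B-\Omega_0\Gamma\|_F^2\le\big(C\sqrt{\eta/\delta}+o(1)\big)qN.$$
Also $\mathbb E\|X^\circ B-X_+B\|_F^2\le C\theta^2qN$.

Given $A$, the product $\Omega\Omega_0$ is Haar on the block group and independent of $\Gamma$. So $\Omega\Omega_0\Gamma$ has the same conditional law as $\Gamma$. Moreover, $\Omega Y=\Omega X^\circ B+\sigma E'$, where $E'$ is standard Gaussian and independent of $(A,X^\circ,X_+,B,\Gamma,\Omega)$. Lemma 5.4 now gives
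$$\frac{h(\Omega Y\mid A)}{qN}\ge\frac12\sum_l\rho(I_l)\log\big(2\pi e(s_l+\sigma^2)\big)-C\big(\theta+(\eta/\delta)^{1/4}\big)-o(1).$$
By concavity of the logarithm, the first term is at least $\frac12\int\log(2\pi e\,s)\,d\rho$. Combining this with (11) proves the lemma. ∎

### S.7 Proof of Theorem 4.4

In this proof $C$ depends only on $\mu$, and $\gamma<1$. For $\eta\in(0,1)$ to be chosen, let $\beta$ be a unit vector with $\lceil\eta p\rceil$ equal nonzero entries.

**Step 1: The ridge combination.** By Lemma 5.2, it suffices to consider the deterministic weights $\bar w$. The resulting estimator is linear in $y$, and its risk is invariant under signed permutations of $\beta$. A uniformly random signed permutation of $\beta$ has mean zero and covariance $I/p$. The formula for the best linear estimator and Jensen's inequality bound the excess risk below by
$$\mathbb E\operatorname{tr}\big[(pI+X^TX/\sigma^2)^{-1}\big]\ge\frac p{p+n/\sigma^2}\to\frac12.$$

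**Step 2: Identifying the coordinates.** Let $\widehat\mu$ be the characteristic function of $\mu$. For a unit vector $u$, define
$$\mathcal D(u)=\int\big|\mathbb E\cos(tu^Tx_0)-\widehat\mu(t)\big|\,e^{-|t|}dt.$$
Define $\mathcal D_n(u)$ in the same way, using the average over the training sample. Symmetrization and the contraction inequality give
$$\mathbb E\sup_u|\mathcal D_n(u)-\mathcal D(u)|\le C\sqrt{p/n}.\tag{13}$$

For each $\delta\in(0,1/4)$, there is $c_\delta\in(0,1)$, independent of $p$, such that $\mathcal D(u)<c_\delta$ implies $\|u\|_\infty\ge1-\delta$. To see this, suppose $\mathcal D(u)\to0$ along a sequence of unit vectors. The characteristic functions involved are uniformly Lipschitz, so $u^Tx_0$ converges in law to $\mu$. Uniform sub-Gaussianity gives convergence of all cumulants. Since $\mu$ is sub-Gaussian but not Gaussian, it has a nonzero cumulant $\kappa_\ell$ of some order $\ell\ge3$. The corresponding cumulant of $u^Tx_0$ is $\kappa_\ell\sum_ju_j^\ell$. As $|\sum_ju_j^\ell|\le\|u\|_\infty^{\ell-2}$, we must have $\|u\|_\infty\to1$.

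**Step 3: An equivariant learner.** Draw a Haar matrix $O$. As a measurable function of $XO$, choose an orthogonal $\widehat O$ minimizing the largest value of $\mathcal D_n$ over the columns of $Q=O\widehat O$. Predict $x_0^T\widehat\beta$, where
$$\widehat\beta=Q\,\mathrm{soft}_{T/\sqrt p}\big(Q^TX^Ty/n\big).$$
Here $\mathrm{soft}$ denotes coordinatewise soft thresholding, and $T$ is a constant. The prediction depends only on $(XO,y,O^Tx_0)$, so the learner is equivariant.

Let $\mathcal E$ be the event that every column of $Q$ has an entry of modulus at least $1-\delta$. Comparison with the identity basis, together with (13), gives $\mathbb P(\mathcal E^c)\le C\sqrt{p/n}/c_\delta$. On $\mathcal E$, the large entries lie in distinct rows. They determine a signed permutation matrix $\Pi$ with $\|Q-\Pi\|_F^2\le2\delta p$. Off $\mathcal E$, put $\Pi=I$.

For a diagonal sign matrix $\Lambda$, the map $(X,O)\mapsto(X\Lambda,\Lambda O)$ preserves the joint law and the event $\mathcal E$. On $\mathcal E$, it sends $Q-\Pi$ to $\Lambda(Q-\Pi)$. Averaging over $\Lambda$ yields
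$$\mathbb E\|(Q-\Pi)^T\beta\|^2\le2\delta/\eta+4\,\mathbb P(\mathcal E^c).\tag{14}$$

Given $(X,O)$, the vector $Q^TX^Ty/n$ is Gaussian with mean $Q^T\widehat\Sigma\beta$ and covariance $\sigma^2Q^T\widehat\Sigma Q/n$. We have $\sigma^2p/n\to1$ and $\mathbb E\|\widehat\Sigma-I\|^2\le Cp/n$. This vector can therefore be represented as
$$\Pi^T\beta+g/\sqrt p+e,\qquad\mathbb E\|e\|^2\le C\big(\delta/\eta+\sqrt\gamma/c_\delta\big)+o(1),$$
where $g\sim N(0,I_p)$ is independent of $(X,O)$.

When $e=0$, soft thresholding has mean squared error at most $2(1+T^2)/p$ on each nonzero coordinate of $\Pi^T\beta$. On each zero coordinate, its mean squared error is $\mathbb E(|g_1|-T)_+^2/p$. Since soft thresholding is 1-Lipschitz, these bounds and (14) give
$$\limsup_n\mathbb E\|\widehat\beta-\beta\|^2\le C\Big(\mathbb E(|g_1|-T)_+^2+\eta(1+T^2)+\frac\delta\eta+\frac{\sqrt\gamma}{c_\delta}\Big).$$
The features have identity covariance, so $\mathbb E\|\widehat\beta-\beta\|^2$ is the excess risk. Choose $T$ large, and then $\eta$, $\delta$ and $\gamma_0$ small, in that order. This makes the right side at most $\alpha$. ∎
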